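# Rates of Convergence of Functional Nearest Neighbor Estimates Beyond the Lipschitz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study regression on a covariate $\mathbf X$ confined to a ball of a space compactly embedded in a separable Banach space. When the entropy numbers of the embedding are $O(j^{-a})$, the squared risk $(\ln n)^{-2a}$ is known to be attainable for Lipschitz regression functions. We determine what the same assumption yields for Fréchet smoothness of any order $\beta>0$. A polynomial fit on nearest neighbor cells converges at the rate $(\ln n)^{-2a\min(\beta,\beta^\star)}$, where $\beta^\star=\lceil 1/(1-a)\rceil$ if $a<1$ and $\beta^\star=\infty$ otherwise. This exponent is the best possible for every $a$ and every $\beta$. We also give a sharp refinement in terms of Kolmogorov widths.

*Index Terms* — Regression estimation, Nearest neighbor partition, Minimax rates, Compact embedding, Entropy numbers, Saturation.

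*AMS Classification*: 62G08, 62G20, 47B06.

## 1 Introduction

Consider a random pair $(\mathbf X,Y)$, where $\mathbf X$ has distribution $\mu$ on a separable real Banach space $(\mathcal F,\|.\|)$ and $\mathbb EY^2<\infty$. From independent copies $(\mathbf X_1,Y_1),\dots,(\mathbf X_n,Y_n)$, one builds an estimate $r_n$ of $r(\mathbf x)=\mathbb E[Y|\mathbf X=\mathbf x]$, whose risk is $\mathbb E[r_n(\mathbf X)-r(\mathbf X)]^2$. We assume throughout that $\mathbb V[Y|\mathbf X]\le\sigma^2$ for some $\sigma>0$.

In $\mathbb R^d$, smoothness of order $\beta$ gives the optimal rate $n^{-2\beta/(2\beta+d)}$ (Stone [19]), so that every additional derivative helps. In infinite dimension, even the consistency of the $k$-nearest neighbor ($k$-NN) estimate may fail (Cérou and Guyader [6]; see Györfi, Pestov, Walk and Weiss [8] for recent developments).

Following Kulkarni and Posner [13], Biau, Cérou and Guyader [3] obtained rates by placing the support of $\mu$ in a ball of a compactly embedded space. Suppose that the squared radius needed to cover this ball with $i$ balls of $\mathcal F$ is at most $\phi(\ln(i+1))$. For regular $\phi$ and $L$-Lipschitz $r$, their Theorem 3.1 bounds the $k$-NN risk by a multiple of
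$$\frac{\sigma^2}{k}+L^2\phi\Big(\ln\Big\lfloor\frac nk\Big\rfloor\Big).\tag{1.1}$$
When $\phi(t)\propto t^{-2a}$, the resulting rate is $(\ln n)^{-2a}$. Meister [16] later proved, under two-sided entropy bounds, that $(\ln n)^{-2a\beta}$ is the minimax rate for Hölder exponents $\beta\le1$. Thus the Lipschitz rate cannot be improved. The case $\beta>1$ lies outside his metric framework.

The other results we know of use more structure than an entropy bound. Berlinet, Elamine and Mas [2] and Jirak, Kneip, Meister and Pahl [10] analyze local linear and local polynomial estimates in Hilbert spaces. Kovachki, Lanthaler and Mhaskar [11] prove logarithmic lower bounds for the uniform recovery of smooth functionals on sets containing hypercubes. For fixed product distributions on a Hilbert space, Adcock, Maier and Parhi [1] rule out polynomial rates at any finite smoothness, and Liu [15] finds sharp Lipschitz rates.

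The present note extends (1.1) to all orders of smoothness, with no assumption on the geometry of $\mathcal F$ and no further assumption on $\mu$. Set
$$\beta^\star(a)=\Big\lceil\frac1{1-a}\Big\rceil\quad\text{if }0<a<1,\qquad\beta^\star(a)=\infty\quad\text{if }a\ge1.$$
When $\phi(t)=O(t^{-2a})$, we obtain the rate
$$(\ln n)^{-2a\min(\beta,\,\beta^\star(a))}\tag{1.2}$$
(Theorem 3.1). For each $a$, there is an embedding on which no estimate does better, whatever $\beta$ (Theorem 3.3). Two derivatives therefore always square the rate of [3]. A third is guaranteed to help exactly when $a>1/2$, a fourth exactly when $a>2/3$, and so on. Theorems 3.2 and 3.4 describe what can be gained past this threshold. The ordinary $k$-NN estimate cannot achieve these rates, even for linear $r$ (Example 3.2), so we fit polynomials on nearest neighbor cells instead.

The main difficulty is that an entropy bound does not provide accurate finite-dimensional approximations, and so polynomials may themselves be hard to estimate. The core of the paper is Proposition 2.3, which bounds their complexity by entropy numbers alone.

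## 2 Rates of convergence

### 2.1 Bias-variance tradeoff

In this section, $\mathcal K\subset\mathcal F$ is a compact, convex and symmetric set containing the support of $\mu$. The covering radius $\mathcal N^{-1}(i,\mathcal A)$ is the infimum of the $\rho>0$ such that $i$ balls of radius $\rho$ cover $\mathcal A$, and $\mathcal N^{-1}(i)=\mathcal N^{-1}(i,\mathcal K)$. Requiring the centers to lie in $\mathcal A$ at most doubles this radius. The letter $C$ denotes absolute constants, and $\lesssim$, $\asymp$ hide constants independent of the sample size and of the running indices.

For a symmetric $m$-linear form $A$ on $\mathcal F$, $\|A\|$ is the supremum of $|A|$ over $m$-tuples of unit vectors. Exponents denote repeated arguments, as in $A(\mathbf u^m)=A(\mathbf u,\dots,\mathbf u)$.

**Definition 2.1** *Let $\beta,L>0$ and $\kappa=\lceil\beta\rceil-1$. The class $\Sigma(\beta,L)$ consists of the functions $r$ that are $\kappa$ times Fréchet differentiable near $\mathcal K$ and satisfy, for $\mathbf x,\mathbf x'\in\mathcal K$,*
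$$\|r^{(m)}(\mathbf x)\|\le L\quad(1\le m\le\kappa),\qquad\|r^{(\kappa)}(\mathbf x)-r^{(\kappa)}(\mathbf x')\|\le L\|\mathbf x-\mathbf x'\|^{\beta-\kappa}.$$

For $\beta=1$ this is the Lipschitz condition on $\mathcal K$. Since $\mathcal K$ is convex, $\Sigma(\beta,L)\subset\Sigma(q,L)$ for every positive integer $q<\beta$.

To define the estimate, take an integer $2\le k\le n$ and let $p=\lfloor n/k\rfloor$. Let $\mathbf X_{(1,p)}(\mathbf x)$ be the nearest neighbor of $\mathbf x$ among $\mathbf X_1,\dots,\mathbf X_p$, the smallest index winning ties. Let $\mathcal C_j$ be the set of $\mathbf x$ for which this neighbor has index $j$. This is the prototype partition of Györfi and Weiss [9], with about $k$ observations per cell on average.

Given a compact, convex and symmetric subset $\mathcal Q$ of $C(2\mathcal K)$, put
$$\hat r_n(\mathbf x)=\hat c_j+\hat Q_j(\mathbf x-\mathbf X_j),\qquad\mathbf x\in\mathcal C_j\cap\mathcal K,$$
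where $(\hat c_j,\hat Q_j)$ minimizes
$$\sum_{i>p,\ \mathbf X_i\in\mathcal C_j}\big(Y_i-c-Q(\mathbf X_i-\mathbf X_j)\big)^2$$
over $\mathbb R\times\mathcal Q$. If the sum is empty, take $(\hat c_j,\hat Q_j)=(Y_j,0)$. Once $c$ is eliminated, the criterion is continuous on a compact metric space, so a measurable minimizer exists (Brown and Purves [4]).

Our main choice is
$$\mathcal Q_{\kappa,M}=\Big\{\mathbf u\mapsto\sum_{m=1}^\kappa A_m(\mathbf u^m):\ \|A_m\|\le M\Big\},\qquad\mathcal Q_{0,M}=\{0\}.$$
The set of coefficients is compact and metrizable for pointwise convergence, so $\mathcal Q_{\kappa,M}$ is compact by equicontinuity. Minimizing over the coefficients, we see that this estimate requires no knowledge of $\mathcal K$.

From now on, $g_1,g_2,\dots$ are independent standard Gaussian variables. Define
$$B=\sup_{Q\in\mathcal Q}\|Q\|_\infty,\qquad\Gamma(N)=\sup_{\mathbf u_1,\dots,\mathbf u_N\in2\mathcal K}\mathbb E\sup_{Q\in\mathcal Q}\Big|\sum_{i=1}^Ng_iQ(\mathbf u_i)\Big|.$$

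**Proposition 2.1** *Let $\eta\ge0$. Suppose that for each $\mathbf z\in\mathcal K$ there is $Q_{\mathbf z}\in\mathcal Q$ with*
$$|r(\mathbf x)-r(\mathbf z)-Q_{\mathbf z}(\mathbf x-\mathbf z)|\le L\|\mathbf x-\mathbf z\|^\beta+\eta,\qquad\mathbf x\in\mathcal K.\tag{2.1}$$
*Then*
$$\mathbb E[\hat r_n(\mathbf X)-r(\mathbf X)]^2\le C\Big[\frac{\sigma^2}k+L^2\,\mathbb E\|\mathbf X_{(1,p)}(\mathbf X)-\mathbf X\|^{2\beta}+\eta^2+(\sigma+B)\frac{\Gamma(k)}k\Big].$$

By Taylor's formula, (2.1) holds with $\eta=0$ when $r\in\Sigma(\beta,L)$, $\mathcal Q=\mathcal Q_{\kappa,M}$ and $M\ge L$.

**Proof of Proposition 2.1** We use the standard symmetrization and contraction inequalities, and the domination of Rademacher averages by Gaussian ones (Ledoux and Talagrand [14], Chapters 4 and 6). The function $\Gamma$ is nondecreasing and subadditive. This fact and the choice of equal $\mathbf u_i$'s give
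$$B\sqrt{2N/\pi}\le\Gamma(N)\le(1+N/k)\Gamma(k).\tag{2.2}$$

Condition on $\mathbf X_1,\dots,\mathbf X_p$ and fix a cell $\mathcal C_j$ of positive mass. Put $\mathbf z=\mathbf X_j$ and $\nu=\mu(\,.\,|\mathcal C_j)$. We identify each $Q\in\mathcal Q$ with $Q(.-\mathbf z)$ and let $h=r-r(\mathbf z)-Q_{\mathbf z}$. Condition also on the number $N$ of indices $i>p$ with $\mathbf X_i\in\mathcal C_j$.

Suppose first that $N\ge1$, and relabel these observations $1,\dots,N$. They are independent and identically distributed, with covariate distribution $\nu$. Let $\nu_N$ be the empirical measure of the covariates, and let $\bar\varepsilon$ be the mean of the errors $\varepsilon_i=Y_i-r(\mathbf X_i)$. Writing
$$\Delta=\hat Q_j-Q_{\mathbf z}-\nu_N(\hat Q_j-Q_{\mathbf z})$$
and solving for $\hat c_j$, we get, on the cell,
$$\hat r_n-r=\Delta+\nu_Nh+\bar\varepsilon-h.\tag{2.3}$$
Compare the minimizer with the candidate $(r(\mathbf z)+\nu_Nh+\bar\varepsilon,\,Q_{\mathbf z})$. Since $\nu_N\Delta=0$, this gives
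$$\nu_N\Delta^2\le2\nu_N(h\Delta)+\frac2N\sum_{i=1}^N\varepsilon_i\Delta(\mathbf X_i).$$
As $2h\Delta\le2h^2+\Delta^2/2$, it follows that
$$\nu_N\Delta^2\le4\nu_Nh^2+\frac4N\sum_{i=1}^N\varepsilon_i\Delta(\mathbf X_i).\tag{2.4}$$

The function $\Delta$ lies in $\mathcal T=\{2Q+c:Q\in\mathcal Q,\ |c|\le2B\}$. This class is bounded by $4B$ and, by (2.2), its Gaussian average over any $N'$ points is at most $4\Gamma(N')$. Symmetrization and contraction yield
$$\mathbb E\sup_{f\in\mathcal T}(\nu-\nu_N)f^2\le CB\,\Gamma(N)/N.\tag{2.5}$$

For the noise term, let $n_i=\lfloor\varepsilon_i^2/\sigma^2\rfloor+1$, so that $|\varepsilon_i|\le\sigma\sqrt{n_i}$ and $\mathbb En_i\le2$. Given the data, multiplying $g_i$ by $\sqrt{n_i}$ has the same effect in distribution as repeating the point $\mathbf X_i$ exactly $n_i$ times. Hence
$$\begin{aligned}\mathbb E\sup_{f\in\mathcal T}\Big|\sum_i\varepsilon_if(\mathbf X_i)\Big|&\le C\sigma\,\mathbb E\sup_{f\in\mathcal T}\Big|\sum_ig_i\sqrt{n_i}f(\mathbf X_i)\Big|\\&\le C\sigma\,\mathbb E\,\Gamma\Big(\sum_in_i\Big)\le C\sigma(1+2N/k)\Gamma(k).\end{aligned}$$
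Together with (2.2)–(2.5), this shows that
$$\mathbb E\,\nu(\hat r_n-r)^2\le C\Big[\nu h^2+\frac{\sigma^2}{N+1}+(\sigma+B)\Gamma(k)\Big(\frac1{N+1}+\frac1k\Big)\Big].\tag{2.6}$$
If $N=0$, the left side is at most $\sigma^2+2B^2+2\nu h^2$. Since $B\le C\Gamma(k)$, (2.6) still holds.

Finally, $N$ is binomial with parameters $n-p$ and $\mu(\mathcal C_j)$, so that
$$\mu(\mathcal C_j)\,\mathbb E\frac1{N+1}\le\frac1{n-p+1}\le\frac2n.$$
Multiply (2.6) by $\mu(\mathcal C_j)$, sum over the $p\le n/k$ cells, apply (2.1) and take expectations. ■

For the exponent 2, the next bound is Proposition 2.3 of [3], which refines [13]. A short argument covers every exponent.

**Proposition 2.2** *For all $\beta>0$,*
$$\mathbb E\|\mathbf X_{(1,p)}(\mathbf X)-\mathbf X\|^{2\beta}\le\frac{4^\beta}p\sum_{i=1}^p[\mathcal N^{-1}(i)]^{2\beta}.$$

**Proof of Proposition 2.2** Attach to each of $\mathbf X,\mathbf X_1,\dots,\mathbf X_p$ its distance to the closest of the other $p$ points, and order these distances as $\rho_1\ge\dots\ge\rho_{p+1}$. For $i\le p$, any two of the first $i+1$ points in this order are at least $\rho_i$ apart. In a covering of $\mathcal K$ by $i$ balls, two of them share a ball, whence $\rho_i\le2\mathcal N^{-1}(i)$. By exchangeability, the left side is the expected average of all the $\rho_i^{2\beta}$. Dropping the smallest term cannot decrease this average. ■

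### 2.2 Complexity of polynomials

It remains to control $\Gamma$. Put
$$\gamma_m(N)=\sup_{\mathbf x_1,\dots,\mathbf x_N\in\mathcal K}\mathbb E\sup_{\|A\|\le1}\Big|\sum_{i=1}^Ng_iA(\mathbf x_i^m)\Big|.$$
The entropy numbers of $\mathcal K$ are $e_j=\mathcal N^{-1}(2^{j-1})$, and we set $S_j=e_1+\dots+e_j$, with $S_0=0$. By symmetry, $e_1=\max_{\mathcal K}\|\mathbf x\|$.

For an operator $W$, let $e_j(W)$ be the entropy numbers of the image of the unit ball. Then $e_j(W)\le\|W\|$ and $e_{2j-1}(VU)\le e_j(V)e_j(U)$.

Let $\mathcal E$ be a normed space with $1\le\dim\mathcal E\le N$. We equip $\mathcal E^N$ with two norms:
$$|\mathbf y|_1=\inf\Big\{\sum_l\|\mathbf v_l\|:\ \mathbf y_i=\sum_ls_{li}\mathbf v_l\text{ for all }i,\ \mathbf v_l\in\mathcal E,\ |s_{li}|\le1\Big\},$$
where the sums are finite, and
$$|\mathbf y|_2=\Big(\mathbb E\Big\|\sum_ig_i\mathbf y_i\Big\|^2\Big)^{1/2}.$$
Their dual norms on $(\mathcal E^*)^N$, for the pairing $\sum_if_i(\mathbf y_i)$, are written $|f|_1^*$ and $|f|_2^*$. We need two classical results (Pisier [18], Chapters 2, 3 and 5).

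- *Pisier's $K$-convexity inequality:* $\ \mathbb E\|\sum_ig_if_i\|_{\mathcal E^*}\le C\ln(2\dim\mathcal E)\,|f|_2^*$.
- *Sudakov's inequality:* for a bounded subset $\mathcal A$ of Euclidean $\mathbb R^N$, $\ \mathcal N^{-1}(2^{j-1},\mathcal A)\le Cj^{-1/2}\,\mathbb E\sup_{t\in\mathcal A}\sum_ig_it_i$.

The following lemma splits a family of points of $\mathcal K$, at each scale, into a part controlled by the first norm and a part controlled by the second.

**Lemma 2.1** *Let $\mathbf x_1,\dots,\mathbf x_N\in\mathcal K$ span $\mathcal E\neq\{0\}$, and put $\Lambda=\sqrt N\ln(2N)$. For each integer $0\le t\le N$, one can write $(\mathbf x_i)=\mathbf y+\mathbf z$ in $\mathcal E^N$ with*
$$|\mathbf y|_1\le CS_t,\qquad|\mathbf z|_2\le C\Lambda T_t,\qquad\text{where }T_t=\sum_{t<j\le N}\frac{e_j}{\sqrt j}.$$

**Proof of Lemma 2.1** Fix $f\in(\mathcal E^*)^N$. Define $U:\ell_1^N\to\mathcal E$ and $V:\mathcal E\to\ell_1^N$ by
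$$Us=\sum_is_i\mathbf x_i,\qquad V\mathbf v=(f_i(\mathbf v))_{i\le N}.$$
Then $\sum_if_i(\mathbf x_i)=\operatorname{tr}(VU)$. As $U$ maps the unit ball into $\mathcal K\cap\mathcal E$, we have $e_j(U)\le2e_j$.

The definition of $|.|_1$ gives $\|V\|=|f|_1^*$. The image under $V$ of the unit ball has Gaussian width $\mathbb E\|\sum_ig_if_i\|_{\mathcal E^*}$, and the $\ell_1^N$ norm is at most $\sqrt N$ times the Euclidean norm. The two inequalities above therefore imply
$$e_j(V)\le\min\big(|f|_1^*,\ C\Lambda j^{-1/2}|f|_2^*\big).$$

Let $\lambda_1,\dots,\lambda_N$ be the complex eigenvalues of $W=VU$, ordered by decreasing modulus. We bound them by the volume argument of Carl and Triebel [5]. The eigenvalues of modulus at least $|\lambda_j|$ determine a real invariant subspace $\mathcal Z$, of dimension $D\ge j$. If $\rho>e_{2j-1}(W)$, the image of the unit ball of $\mathcal Z$ is covered by $4^{j-1}$ balls of $\mathcal Z$ of radius $2\rho$. Comparing volumes,
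$$|\lambda_j|^D\le|\det W_{|\mathcal Z}|\le4^{j-1}(2\rho)^D\le(8\rho)^D.$$
Thus $|\lambda_j|\le8e_{2j-1}(W)\le16\,e_j\,e_j(V)$.

Use the first bound on $e_j(V)$ for $j\le t$ and the second for $j>t$. We obtain, for every $f$,
$$\sum_if_i(\mathbf x_i)\le\sum_j|\lambda_j|\le CS_t|f|_1^*+C\Lambda T_t|f|_2^*.$$
The right side is the support function of the compact convex set $\{|\mathbf y|_1\le CS_t\}+\{|\mathbf z|_2\le C\Lambda T_t\}$. By the separation theorem, $(\mathbf x_i)$ belongs to this set. ■

**Proposition 2.3** *For all $m,N\ge1$,*
$$\gamma_m(N)\le C_m\sqrt N\ln^2(2N)\sum_{j=1}^N\frac{e_jS_j^{m-1}}{\sqrt j},$$
*where $C_m$ depends only on $m$. In particular, if $e_j\lesssim j^{-a}$ and $m(1-a)<1$, then*
$$\gamma_m(N)\lesssim N^{1-\theta}\qquad\text{for every }0<\theta<\min\big(1/2,\ 1-m(1-a)\big).\tag{2.7}$$

**Proof of Proposition 2.3** Fix $\mathbf x_1,\dots,\mathbf x_N\in\mathcal K$, not all zero, with span $\mathcal E$. We first claim that, for $\mathbf w^{(1)},\dots,\mathbf w^{(m)}\in\mathcal E^N$,
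$$\mathbb E\sup_{\|A\|\le1}\Big|\sum_ig_iA(\mathbf w_i^{(1)},\dots,\mathbf w_i^{(m)})\Big|\le|\mathbf w^{(1)}|_1\cdots|\mathbf w^{(m-1)}|_1\,|\mathbf w^{(m)}|_2.\tag{2.8}$$
By multilinearity and the definition of $|.|_1$, it suffices to bound the left side by $\prod_{l<m}\|\mathbf v_l\|\,|\mathbf w^{(m)}|_2$ when $\mathbf w_i^{(l)}=s_{li}\mathbf v_l$ for $l<m$, with $|s_{li}|\le1$. In that case the sum equals
$$A\Big(\mathbf v_1,\dots,\mathbf v_{m-1},\ \sum_ig_is_{1i}\cdots s_{m-1,i}\,\mathbf w_i^{(m)}\Big).$$
By contraction, the last argument has expected norm at most $|\mathbf w^{(m)}|_2$, which proves (2.8).

Now let $t_0=0$ and $t_h=\min(2^{h-1},N)$ for $1\le h\le H=\lceil\log_2N\rceil+1$. Write $(\mathbf x_i)=\mathbf y^{(h)}+\mathbf z^{(h)}$ for the decomposition of Lemma 2.1 at $t=t_h$. Then $\mathbf y^{(0)}=0$ and $\mathbf y^{(H)}=(\mathbf x_i)$, so that
$$A(\mathbf x_i^m)=\sum_{h=1}^H\sum_{s=0}^{m-1}A\Big((\mathbf y_i^{(h)})^s,\ (\mathbf y_i^{(h-1)})^{m-1-s},\ \mathbf y_i^{(h)}-\mathbf y_i^{(h-1)}\Big).$$
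In each term, the first $m-1$ families have $|.|_1$-norm at most $CS_{t_h}$. The last one equals $\mathbf z^{(h-1)}-\mathbf z^{(h)}$ and has $|.|_2$-norm at most $C\Lambda T_{t_{h-1}}$. By (2.8),
$$\gamma_m(N)\le C_m\Lambda\sum_{h=1}^HS_{t_h}^{m-1}T_{t_{h-1}}=C_m\Lambda\sum_{j=1}^N\frac{e_j}{\sqrt j}\sum_{h:\,t_{h-1}<j}S_{t_h}^{m-1}.$$
If $t_{h-1}<j$, then $t_h\le2j$, and so $S_{t_h}\le2S_j$. Since $H\le C\ln(2N)$, the first assertion follows.

If $e_j\lesssim j^{-a}$ with $a<1$, the $j$-th summand in the statement is $O(j^{m(1-a)-3/2})$, which gives (2.7). If $a\ge1$, apply this case with $1-1/(2m)$ in place of $a$. ■

The condition $m<1/(1-a)$ has a qualitative antecedent in Pełczyński's theorem [17] that polynomials of degree $m<q$ on $\ell_q$ are weakly sequentially continuous.

## 3 Compact embeddings

### 3.1 Upper bounds

We adopt the assumptions of [3]. Let $\mathcal B_{\mathcal G}(R)$ be the open centered ball of radius $R$ in a Banach space $\mathcal G\subset\mathcal F$, and let $\mathcal K$ be its closure in $\mathcal F$.

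- **A1** The support of $\mu$ is contained in $\mathcal B_{\mathcal G}(R)$.
- **A2** The embedding $\mathcal G\hookrightarrow\mathcal F$ is compact.
- **A3** For all $i\ge1$, $[\mathcal N^{-1}(i,\mathcal K)]^2\le\phi(\ln(i+1))$.

As in Theorem 3.1 of [3], $\phi$ is positive, nonincreasing and differentiable on $]0,\infty[$, with $\phi'/\phi\to0$ at infinity. Here is our main result.

**Theorem 3.1** *Assume A1–A3 and $r\in\Sigma(\beta,L)$. Let $\hat r_n$ be built on $\mathcal Q_{\kappa,M}$, with $\kappa=\lceil\beta\rceil-1$ and $M\ge L$.*

*(i) If $\beta\le1$, then*
$$\mathbb E[\hat r_n(\mathbf X)-r(\mathbf X)]^2\lesssim\frac{\sigma^2}k+L^2\Big[\phi\Big(\ln\Big(\Big\lfloor\frac nk\Big\rfloor+1\Big)\Big)\Big]^\beta.$$

*(ii) If $\phi(t)=O(t^{-2a})$ at infinity and $1<\beta\le\beta^\star(a)$, the same bound holds with the additional term $M(\sigma+M)k^{-\theta}$, for any $0<\theta<\min(1/2,\,1-\kappa(1-a))$.*

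*The constants depend only on $\phi$, $\beta$, $a$ and $\theta$. Consequently, if $\phi(t)=O(t^{-2a})$ and $\beta>0$ is arbitrary, the estimate of degree $\lceil\min(\beta,\beta^\star(a))\rceil-1$, with $M=L$ and $k=\lceil\sqrt n\rceil$, satisfies*
$$\mathbb E[\hat r_n(\mathbf X)-r(\mathbf X)]^2\lesssim(\ln n)^{-2a\min(\beta,\beta^\star(a))},\tag{3.1}$$
*uniformly in $\mu$ and $r$.*

For $\beta=1$, part (i) gives back the bound (1.1).

**Proof of Theorem 3.1** The function $\psi(t)=\sqrt t\,\phi(\ln t)^\beta$ is positive and continuous on $[2,\infty[$. It is eventually increasing, because $t\psi'(t)/\psi(t)\to1/2$. Hence $\psi(i+1)\lesssim\psi(p+1)$ for $i\le p$, and
$$\frac1p\sum_{i=1}^p\phi(\ln(i+1))^\beta\lesssim\frac{\psi(p+1)}p\sum_{i=1}^p\frac1{\sqrt{i+1}}\lesssim\phi(\ln(p+1))^\beta.$$
By Proposition 2.2, this bounds the bias term of Proposition 2.1. If $\beta\le1$, then $\Gamma=0$, and (i) follows.

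In case (ii), A3 gives $e_j\lesssim j^{-a}$, and the condition $\beta\le\beta^\star(a)$ is equivalent to $\kappa(1-a)<1$. Thus $B\lesssim M$ and, by (2.7),
$$\Gamma(k)\le M\sum_{m=1}^\kappa2^m\gamma_m(k)\lesssim Mk^{1-\theta}.$$
This proves (ii), and (3.1) for $\beta\le\beta^\star(a)$. For larger $\beta$, use the inclusion $\Sigma(\beta,L)\subset\Sigma(\beta^\star(a),L)$. ■

**Remark 3.1 (Adaptation)** If moreover $|r(0)|\le L$, the rate (3.1) is attained without knowledge of $a$, $\beta$, $L$, $\sigma$, $R$ or $\mathcal G$. On half of the sample, compute the estimates of degrees $0,\dots,\lfloor\ln n\rfloor$ with $M=\ln n$ and $k=\lceil\sqrt n\rceil$, and truncate them at $\pm M$. For large $n$ we have $M\ge\max(L,\sup_{\mathcal K}|r|)$, so one of them satisfies (3.1).

Select the candidate $f$ that minimizes the average of $f(\mathbf X_i)^2-2Y_if(\mathbf X_i)$ over the other half. Given the first half, this average has mean $\mu(f-r)^2-\mu r^2$ and standard deviation $O(n^{-1/2}\ln^2n)$. The selection costs at most twice the sum of these standard deviations, that is $O(n^{-1/2}\ln^3n)$.

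Past the threshold, a second characteristic of $\mathcal K$ comes into play, namely its Kolmogorov widths
$$w_i=\inf_{\dim\mathcal V\le i}\ \sup_{\mathbf x\in\mathcal K}\operatorname{dist}(\mathbf x,\mathcal V),$$
where $\mathcal V$ ranges over subspaces of $\mathcal F$. Taking the span of the centers of a covering shows that $w_i\le\mathcal N^{-1}(i)$.

For fixed $L$ and $\sigma$, let $\mathcal R_n(\beta)$ be the minimax risk over all distributions satisfying A1, $\mathbb V[Y|\mathbf X]\le\sigma^2$ and $r\in\Sigma(\beta,L)$.

**Theorem 3.2** *Assume A2–A3 with $\phi(t)=O(t^{-2a})$, and let $q$ be an integer with $2\le q\le\beta^\star(a)$. For every $\beta>0$ there is $c>0$ such that*
$$\mathcal R_n(\beta)\lesssim(\ln n)^{-2a\beta}+w_{\lceil n^c\rceil}^{2q}.$$
*In particular, if $a<1$ and $w_i\lesssim(\ln(i+1))^{-b}$, then $\mathcal R_n(\beta)\lesssim(\ln n)^{-2\min(a\beta,\,b\beta^\star(a))}$.*

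**Proof of Theorem 3.2** By Theorem 3.1 we may assume $\beta>q$. Fix $\theta\in\,]0,1/2[$ such that (2.7) holds for all $m<q$. Put
$$c=\frac\theta{4\kappa},\qquad D=\lceil n^c\rceil,\qquad k=\lceil\sqrt n\rceil,\qquad\rho=2w_D+\frac1n.$$
There is a subspace $\mathcal V$ of dimension at most $D$ such that finitely many open balls of radius $\rho$, centered in $\mathcal V$, cover $2\mathcal K$. A partition of unity then gives a continuous map $\pi:2\mathcal K\to\mathcal V$ with $\|\mathbf u-\pi(\mathbf u)\|\le\rho$. Both $\rho$ and $\|\pi(\mathbf u)\|$ are at most $4e_1+1$.

Each $Q\in\mathcal Q_{\kappa,L}$ can be written
$$Q(\mathbf u)=\sum_{m=1}^\kappa\sum_{s=0}^m\binom msA_m\big(\pi(\mathbf u)^{m-s},(\mathbf u-\pi(\mathbf u))^s\big).$$
Let $\tilde Q$ be obtained by keeping only the terms with $s<q$. The functions $\tilde Q$ form a compact, convex and symmetric class, being a continuous linear image of the set of coefficients. For this class, $B\lesssim L$, and (2.1) holds with $\eta\lesssim L\rho^q$.

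Expand the powers of $\mathbf u-\pi(\mathbf u)$, and then expand $\pi(\mathbf u)$ in an Auerbach basis of $\mathcal V$ (unit vectors whose coordinate functionals have norm one). This writes $\tilde Q(\mathbf u)$ as a sum of $O(D^\kappa)$ terms $\chi(\mathbf u)A(\mathbf u^s)$, with $0\le s<q$ and $\|A\|\le L$. The functions $\chi$ are uniformly bounded and do not depend on $Q$. By contraction,
$$\Gamma(k)\lesssim LD^\kappa\Big(\sqrt k+\sum_{s=1}^{q-1}\gamma_s(k)\Big)\lesssim LD^\kappa k^{1-\theta}.$$
Thus $\Gamma(k)/k\lesssim n^{-\theta/4}$. Apply Proposition 2.1 to this class, bounding the bias as in Theorem 3.1. ■

Unlike the estimate of Theorem 3.1, this one uses knowledge of $\mathcal K$, through the map $\pi$.

### 3.2 Lower bounds

We start from a standard randomization argument, a version of which is used in [16].

**Lemma 3.1** *Let $\mathbf x_1,\dots,\mathbf x_{2n}$ be distinct points of $\mathcal B_{\mathcal G}(R)$.*

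*(i) If for each $\xi\in\{-1,1\}^{2n}$ there is $r_\xi\in\Sigma(\beta,L)$ with $r_\xi(\mathbf x_i)=\xi_i\rho$ for all $i$, then $\mathcal R_n(\beta)\ge\rho^2/2$.*

*(ii) Let $J$ be an operator of norm at most one from $\mathcal F$ to a Hilbert space, and let $0<\delta\le1$. If $\|J\mathbf x_i-J\mathbf x_j\|\ge\delta$ for $i\ne j$, then $\mathcal R_n(\beta)\gtrsim L^2\delta^{2\beta}$.*

**Proof of Lemma 3.1** (i) Take $\mu$ uniform on the points, $\xi$ uniformly random, and $Y=r_\xi(\mathbf X)$, with or without independent centered noise. With probability at least $1/2$, $\mathbf X$ is absent from the sample. Its sign is then independent of the data, and the conditional squared error is at least $\rho^2$.

(ii) Let $\Psi(v)=\psi(\|v\|^2)$, where $\psi$ is smooth, $\psi(0)=1$, and $\psi=0$ on $[1/9,\infty[$. On a Hilbert space, each derivative of $\Psi$ is bounded. Set
$$r_\xi(\mathbf x)=cL\delta^\beta\sum_i\xi_i\Psi\big(J(\mathbf x-\mathbf x_i)/\delta\big).$$
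The supports of the summands are at least $\delta/3$ apart. For small $c=c(\beta)$, it follows that $\|r_\xi^{(m)}\|\le L\delta^{\beta-m}/2$ on $\mathcal F$, for $0\le m\le\kappa+1$. Hence
$$\|r_\xi^{(\kappa)}(\mathbf x)-r_\xi^{(\kappa)}(\mathbf x')\|\le L\delta^{\beta-\kappa}\min\big(1,\|\mathbf x-\mathbf x'\|/\delta\big)\le L\|\mathbf x-\mathbf x'\|^{\beta-\kappa}.$$
So $r_\xi\in\Sigma(\beta,L)$, and (i) applies. ■

**Theorem 3.3** *For every $a>0$, there is a compact embedding satisfying A3 with $\phi(t)\propto t^{-2a}$ such that, for all $\beta>0$,*
$$\mathcal R_n(\beta)\asymp(\ln n)^{-2a\min(\beta,\beta^\star(a))}.$$
*More generally, for $a<1$ and any $b\ge a$, there is a compact embedding with $\phi(t)\propto t^{-2a}$ and $w_i\lesssim(\ln(i+1))^{-b}$ such that, for all $\beta>0$,*
$$\mathcal R_n(\beta)\asymp(\ln n)^{-2\min(a\beta,\,b\beta^\star(a))}.$$

**Proof of Theorem 3.3** The upper bounds come from Theorems 3.1 and 3.2. We take $R=1$.

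Consider first the ellipsoid $\mathcal K_2=\{y\in\ell_2:\sum_ii^{2a}y_i^2\le1\}$. Its widths are at most $i^{-a}$, so its entropy numbers are $O(j^{-a})$ by Carl's inequality ([18], Chapter 5). The set $\frac12\mathcal K_2$ contains a $D$-dimensional Euclidean ball of radius $D^{-a}/2$. By comparison of volumes, it contains $2^D$ points at mutual distances at least $D^{-a}/4$. With $D=\lceil\log_2(2n)\rceil$, Lemma 3.1 (ii) gives
$$\mathcal R_n(\beta)\gtrsim(\ln n)^{-2a\beta}.\tag{3.2}$$
This settles the case $a\ge1$, with $\mathcal F=\ell_2$ and $\mathcal K=\mathcal K_2$.

Now let $a<1$, $b\ge a$ and $q=\beta^\star(a)$, so that $q(1-a)\ge1$. Take $\mathcal F=\ell_q\times\ell_2$ with the sum norm, and let $\mathcal G$ have closed unit ball $\mathcal K=\mathcal K_1\times\mathcal K_2$, where
$$\mathcal K_1=\Big\{x:\sum_i|x_i|\ln^b(i+1)\le1\Big\}.$$
Truncating both sequences shows that $w_i\lesssim(\ln(i+1))^{-b}$.

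The entropy of sets such as $\mathcal K_1$ is known (Kühn [12]), but we give a direct proof of the bound we need. Up to a dilation, it suffices to treat $b=a$. Write $x_i=s_i\ln^{-a}(i+1)$, with $\sum_i|s_i|\le1$. Given $t\ge1$, round $s_i$ toward zero to $n_i\ln(i+1)/t$, with $n_i\in\mathbb Z$. The error on $x_i$ is at most
$$\ln^{-a}(i+1)\,\min\big(|s_i|,\ \ln(i+1)/t\big)\le t^{-a}|s_i|^{1-a}.$$
Since $q(1-a)\ge1$, the error in $\ell_q$ is at most $t^{-a}$. Moreover $\sum_i|n_i|\ln(i+1)\le t$, and the number of such integer sequences is at most
$$e^{2t}\prod_{i\ge1}\sum_{l\in\mathbb Z}(i+1)^{-2|l|}\le Ce^{2t}.$$
Hence $\mathcal K_1$, and therefore $\mathcal K$, has entropy numbers $O(j^{-a})$. This gives A2 and A3.

The bound (3.2) remains valid, with $J$ the projection on $\ell_2$. Next, consider
$$P_\xi(x,y)=\sum_{i\le2n}\xi_ix_i^q.$$
By Hölder's inequality, the associated $q$-linear form has norm at most one. As $\mathcal K$ is bounded and convex, $cLP_\xi\in\Sigma(\beta,L)$ for some $c>0$ independent of $n$ and $\xi$.

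Let $\tau=\frac12\ln^{-b}(2n+1)$ and, for $i\le2n$, let $\mathbf x_i$ be $\tau$ times the $i$-th unit vector of the factor $\ell_q$. These points lie in $\mathcal B_{\mathcal G}(1)$, and $P_\xi(\mathbf x_i)=\xi_i\tau^q$. Lemma 3.1 (i) yields $\mathcal R_n(\beta)\gtrsim(\ln n)^{-2bq}$. This proves the second assertion, and the choice $b=a$ gives the first. ■

In a Hilbert space, entropy and widths describe the minimax risk of each individual embedding.

**Theorem 3.4** *Let $\mathcal F$ be a Hilbert space, and suppose that $\mathcal N^{-1}(i)\asymp(\ln(i+1))^{-a}$. For every $\beta>0$ there is $c>0$ such that*
$$(\ln n)^{-2a\beta}+w_{n^3}^4\ \lesssim\ \mathcal R_n(\beta)\ \lesssim\ (\ln n)^{-2a\beta}+w_{\lceil n^c\rceil}^4.$$
*In particular, if $w_i\asymp(\ln(i+1))^{-b}$, then $\mathcal R_n(\beta)\asymp(\ln n)^{-2\min(a\beta,2b)}$.*

**Proof of Theorem 3.4** The upper bound is Theorem 3.2 with $q=2$. For $0<\delta<\mathcal N^{-1}(2n)$, a maximal $\delta$-separated subset of $\mathcal B_{\mathcal G}(R)$ has more than $2n$ points. So Lemma 3.1 (ii) gives the first term of the lower bound.

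Put $N=n^3$ and $w=w_N$. We may assume $w^2\ge32e_1^2/n$, since otherwise the first term dominates $w^4$. Choose $\mathbf x_1,\dots,\mathbf x_N\in\mathcal B_{\mathcal G}(R)$, each at distance at least $w/2$ from the span of its predecessors. Let $(\mathbf v_j)$ be their Gram–Schmidt orthonormalization, and set $t_{ij}=\langle\mathbf x_i,\mathbf v_j\rangle^2$. Then $t_{ii}\ge w^2/4$ and $\sum_jt_{ij}\le e_1^2$.

For a uniformly random set $I$ of $2n$ indices,
$$\mathbb E\sum_{i,j\in I,\ i\ne j}t_{ij}\le(2n/N)^2Ne_1^2\le w^2/8.$$
Fix $I$ for which this sum is at most $w^2/8$. The matrix $T=(t_{ij})_{i,j\in I}$ then satisfies $\|Ts\|_\infty\ge(w^2/8)\|s\|_\infty$ for all $s$. Thus, for each sign vector $\xi$, the equation $Ts=w^2\xi/8$ has a solution with $\|s\|_\infty\le1$.

The quadratic form $\sum_{j\in I}s_j\langle.,\mathbf v_j\rangle^2$ has norm at most one and equals $\xi_iw^2/8$ at $\mathbf x_i$, for $i\in I$. A fixed multiple of it lies in $\Sigma(\beta,L)$, and Lemma 3.1 (i) completes the proof. ■

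### 3.3 Examples

**Example 3.1 (Classical function spaces)** In Examples 3.1–3.3 of [3] (differentiable functions, Sobolev spaces and Besov spaces on a domain $\mathcal X\subset\mathbb R^d$), one has $a=s/d$, where $s$ is the difference of smoothness between $\mathcal G$ and $\mathcal F$. The widths of these embeddings decay polynomially (Edmunds and Triebel [7], Section 3.3), so no saturation occurs. By Theorem 3.2, the rate $(\ln n)^{-2s/d}$ of [3] becomes
$$\mathcal R_n(\beta)\lesssim(\ln n)^{-2\beta s/d}\qquad\text{for every }\beta>0.$$

For the reproducing kernel Hilbert space of the Gaussian kernel, Example 3.4 of [3] gives $\phi(t)=R^2\exp\{-2(t/C_0)^{1/(d+1)}\}$ for a constant $C_0$. Theorem 3.1 applies for every $\beta$, with $a=1$ and $\theta=1/3$. Take $k=\lceil\phi(\ln n)^{-3\beta}\rceil$. Then $\ln k=O((\ln n)^{1/(d+1)})$, so that $\phi(\ln(n/k))\lesssim\phi(\ln n)$, and
$$\mathbb E[\hat r_n(\mathbf X)-r(\mathbf X)]^2\lesssim\exp\Big\{-2\beta\Big(\frac{\ln n}{C_0}\Big)^{\frac1{d+1}}\Big\}.$$

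**Example 3.2 (The ordinary $k$-NN estimate)** Let $\mathcal F=C(\mathcal X)$, let $\mathcal G$ be the space of functions with $s$ bounded derivatives, and let $\beta\ge1$. Divide a cube inside $\mathcal X$ into $D\asymp\ln n$ equal cubes, with $2^{D-1}\ge2n$. On the $l$-th cube, place a rescaled copy $\omega_l$ of a fixed smooth nonnegative bump, whose maximum 1 is attained at the center $t_l$. For a suitable $\delta\asymp D^{-s/d}$, the functions
$$\mathbf x_\xi=\delta\sum_l\xi_l\omega_l,\qquad\xi\in\{-1,1\}^D,$$
lie in $\mathcal B_{\mathcal G}(R)$. They are at distance $\delta$ from $0$ and $2\delta$ from one another.

In the spirit of the counterexamples of [6], let $\mu$ put mass $1/2$ at $0$ and spread the rest uniformly over $2n$ of the $\mathbf x_\xi$ with $\xi_1=1$. Let $Y=r(\mathbf X)$, where $r(\mathbf x)=L\mathbf x(t_1)$ is linear and belongs to $\Sigma(\beta,L)$.

With probability at least $1/8$, at least $n/2$ sample points equal $0$, while $\mathbf X$ is nonzero and absent from the sample. On this event, at least half of the $k$ nearest labels are $0$ and the others equal $r(\mathbf X)=L\delta$. For every choice of $k$, the $k$-NN risk is therefore at least
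$$L^2\delta^2/32\asymp(\ln n)^{-2s/d}.$$
If $k\le n/2$, all $k$ neighbors are the pair $(0,0)$ on this event, under both $r$ and $-r$. The same worst-case bound then holds for any rule using only $\mathbf X$ and its $k$ nearest pairs, including a local polynomial fit. This is why we fit on cells.

In summary, (1.2) is exactly the rate that an entropy bound of order $j^{-a}$ can guarantee. We have not addressed the cost of computing the constrained least squares fit. Nor have we determined the minimax rate of each individual embedding when $\mathcal F$ is not a Hilbert space.

## References

[1] Adcock, B., Maier, G. and Parhi, R. (2025). Towards sharp minimax risk bounds for operator learning, arXiv:2512.17805.

[2] Berlinet, A., Elamine, A. and Mas, A. (2011). Local linear regression for functional data, *Annals of the Institute of Statistical Mathematics*, **63**, 1047-1075.

[3] Biau, G., Cérou, F. and Guyader, A. (2010). Rates of convergence of the functional $k$-nearest neighbor estimate, *IEEE Transactions on Information Theory*, **56**, 2034-2040.

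[4] Brown, L.D. and Purves, R. (1973). Measurable selections of extrema, *The Annals of Statistics*, **1**, 902-912.

[5] Carl, B. and Triebel, H. (1980). Inequalities between eigenvalues, entropy numbers, and related quantities of compact operators in Banach spaces, *Mathematische Annalen*, **251**, 129-133.

[6] Cérou, F. and Guyader, A. (2006). Nearest neighbor classification in infinite dimension, *ESAIM: Probability and Statistics*, **10**, 340-355.

[7] Edmunds, D.E. and Triebel, H. (1996). *Function Spaces, Entropy Numbers, Differential Operators*, Cambridge University Press, Cambridge.

[8] Györfi, L., Pestov, V.G., Walk, H. and Weiss, R. (2026). On $k$-nearest-neighbor regression in metric spaces, arXiv:2610.41896.

[9] Györfi, L. and Weiss, R. (2021). Universal consistency and rates of convergence of multiclass prototype algorithms in metric spaces, *Journal of Machine Learning Research*, **22**(151), 1-25.

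[10] Jirak, M., Kneip, A., Meister, A. and Pahl, M. (2025). Nonparametric local polynomial regression for functional covariates, arXiv:2504.05819.

[11] Kovachki, N.B., Lanthaler, S. and Mhaskar, H. (2024). Data complexity estimates for operator learning, arXiv:2405.15992.

[12] Kühn, T. (2001). Entropy numbers of diagonal operators of logarithmic type, *Georgian Mathematical Journal*, **8**, 307-318.

[13] Kulkarni, S.R. and Posner, S.E. (1995). Rates of convergence of nearest neighbor estimation under arbitrary sampling, *IEEE Transactions on Information Theory*, **41**, 1028-1039.

[14] Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*, Springer-Verlag, Berlin.

[15] Liu, Y. (2026). Sharp minimax rates for learning Lipschitz operators under product measures, arXiv:2612.00555.

[16] Meister, A. (2016). Optimal classification and nonparametric regression for functional data, *Bernoulli*, **22**, 1729-1744.

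[17] Pełczyński, A. (1957). A property of multilinear operations, *Studia Mathematica*, **16**, 173-182.

[18] Pisier, G. (1989). *The Volume of Convex Bodies and Banach Space Geometry*, Cambridge University Press, Cambridge.

[19] Stone, C.J. (1982). Optimal global rates of convergence for nonparametric regression, *The Annals of Statistics*, **10**, 1040-1053.
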